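# On the Fluctuations of the Miss Stream of an LRU Cache: Overdispersion under Poisson Requests and a Corrected TTL Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TTL approximation replaces an LRU cache by a timer-based cache in which contents do not interact. It is known to give asymptotically exact hit probabilities. We ask whether it also gives the variance of the number of misses, and show that under Poisson requests it always errs in the same direction. For i.i.d. requests with any popularity distribution and any cache size, we prove that the LRU miss indicators of any two requests are nonnegatively correlated. Hence, under Poisson requests, the miss stream of an LRU cache is at least as variable as a Poisson stream, while that of a TTL cache is strictly less variable. We then identify the missing term. Consider independent stationary request processes satisfying non-degeneracy, growth and smoothness conditions. Over one characteristic time, the miss count of an LRU cache of size $C$ equals the TTL miss count plus an explicit multiple of the integrated excess occupancy of the TTL cache, with an $L^2$ error $O(C^{1/4})$. This order is sharp. Under an additional mixing condition, we obtain the index of dispersion of LRU misses to within $O(C^{-1/4})$, uniformly over all windows longer than the characteristic time.

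## 1 Introduction

The misses of a cache are the traffic seen by whatever lies behind it, be it a link, a server or another cache. Dimensioning that resource requires the variability of the miss stream as well as its rate. For the least recently used (LRU) policy, the standard analytical tool is the time-to-live (TTL) approximation. It keeps each content for a fixed time after its last request, so that the miss stream becomes a superposition of independent per-content streams.

The approximation goes back to Fagin [8] for i.i.d. requests and to Che et al. [5] for Poisson requests. Fricker et al. [9] studied its accuracy, and Garetto et al. [10] extended it to renewal requests. Jiang, Nain and Towsley [12] proved that it gives asymptotically exact hit probabilities for a broad class of independent stationary request processes. Under a continuity condition, their error bound for a cache of size $C$ is $O(\sqrt{\log C/C})$. For shot noise and cluster requests, Leonardi and Torrisi [14] proved limit theorems for the eviction time, and Olmos et al. [16] obtained a correction to the miss probability. The approximation continues to be extended to new policies [20]. Exact inequalities for a finite LRU cache under i.i.d. requests are also known, such as convexity of the miss ratio in the cache size [19] and its monotonicity along rays from uniform popularity [15]. All these results concern the fate of a single request or content.

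Less is known about the miss stream as a process. The closest work is that of Jelenković and Kang [11], who approximate the misses of a large LRU cache by a superposition of asymptotically independent renewal processes. Berger et al. [3] analyze the miss streams of TTL caches exactly. Asymptotic independence of individual contents does not, however, determine the variance of the total, since weak correlations between many pairs can add up. We know of no earlier result on the sign of the correlation between LRU misses, or on the variance of the miss count of a large LRU cache under stationary requests.

This paper asks whether the TTL approximation gives that variance, and what should replace it if it does not. There are three contributions.

First, we prove an exact correlation inequality. Under i.i.d. requests, a miss never makes a miss at a given later request less likely, whatever the popularities and the cache size. Under Poisson requests, LRU and TTL therefore lie on opposite sides of a Poisson stream.

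Second, we work in the request model of [12], under the regularity conditions of Section 3.1. We show that one additional term makes the TTL approximation accurate below the scale $\sqrt C$ of the fluctuations. The corrected approximation is still a sum of independent per-content terms.

Third, we compute the resulting long-run variance for Poisson requests. For Zipf popularity with exponent 2 and a large cache holding a vanishing fraction of the contents, it is about 2.2 times the TTL prediction. For other popularities the ratio can be arbitrarily large.

Section 2 sets up the model and Section 3 states the results. Section 4 proves the correlation inequality, Section 5 establishes the corrected approximation, and Section 6 evaluates it for Poisson requests. Section 7 concludes.

## 2 Model and Background

### 2.1 Content Request Process

There are $n$ contents of unit size and a cache of integer size $C$, with $1\le C<n$. Requests for content $i$ form a stationary ergodic simple point process $N_i$ on $\mathbb R$ with intensity $\lambda_i\in(0,\infty)$. The processes $N_1,\dots,N_n$ are independent. Write $\Lambda=\sum_i\lambda_i$ and $p_i=\lambda_i/\Lambda$. We speak of *Poisson requests* when every $N_i$ is Poisson.

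Let $G_i$ be the cdf of the inter-request time of $N_i$ under its Palm probability, and let $\bar G_i=1-G_i$. The *age* $A_i(s)$ is the time elapsed since the last request for $i$ strictly before $s$. For fixed $s$ it has density $\lambda_i\bar G_i$, and we write $\hat G_i$ for its cdf. For every deterministic measurable function $u\ge0$, the Campbell–Mecke formula [1, Chapter 1] gives

$$\mathbb E\int_{(0,t]}\mathbf 1\{A_i(s)>u(s)\}\,N_i(ds)=\lambda_i\int_0^t\bar G_i(u(s))\,ds. \tag{1}$$

### 2.2 TTL Approximation

A TTL cache with timer $a$ holds the contents of age at most $a$. Its mean occupancy and its miss rate are

$$K(a)=\sum_i\hat G_i(a),\qquad K'(a)=\sum_i\lambda_i\bar G_i(a). \tag{2}$$

The function $K$ is concave, and strictly increasing as long as it is below $n$. The *characteristic time* $T$ is the solution of $K(T)=C$. The TTL approximation is the TTL cache with timer $T$, fed with the same requests as the LRU cache. We denote its miss rate by $\mu=K'(T)$ and its occupancy at time $s$ by

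$$Q(s)=\sum_i\mathbf 1\{A_i(s)\le T\}.$$

### 2.3 Miss Streams

The LRU cache holds the $C$ contents of smallest age. For a set $F$ of contents, let $\tau_k^F(s)$ be the $k$-th smallest of the ages $A_j(s)$, $j\notin F$. Put $\tau=\tau_C^{\emptyset}$ and $\tau^i=\tau_C^{\{i\}}$. The numbers of misses in $(0,t]$ are

$$\begin{aligned}M^{\rm LRU}(t)&=\sum_i\int_{(0,t]}\mathbf 1\{A_i(s)>\tau^i(s)\}\,N_i(ds),\\ M^{\rm TTL}(t)&=\sum_i\int_{(0,t]}\mathbf 1\{A_i(s)>T\}\,N_i(ds).\end{aligned} \tag{3}$$

The $i$-th term of the second sum is denoted by $M_i^{\rm TTL}(t)$.

For either cache, the *index of dispersion* is $I(t)=\operatorname{var}M(t)/\mathbb EM(t)$, and $I(\infty)$ is its limit as $t\to\infty$ when this exists. A Poisson stream has $I(t)=1$.

## 3 Overview of Main Results

### 3.1 Assumptions

The first two results need no assumption beyond i.i.d. or Poisson requests. The others use the conditions below, in which $\delta\in(0,\frac12]$, $\phi>0$ and $B\ge1$ are constants and $J=[(1-\delta)T,(1+\delta)T]$.

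*Cache size and popularity.*

- **(A1)** $K'((1+\delta)T)\ge\phi C/T$.
- **(A2)** $\Lambda T\le C^B$.

Condition (A1) is the inequality from which concentration of $\tau$ is derived in [12]. Condition (A2) says that the mean number of requests per characteristic time is at most polynomial in $C$.

*Inter-request distributions.*

- **(A3)** Each $G_i$ is Lipschitz on $J$ with a constant $\ell_i$, and $\sum_i\lambda_i\ell_i\le BC/T^2$.
- **(A4)** $K''(T)$ exists, and $|K'(a)-K'(T)-K''(T)(a-T)|\le BC(a-T)^2/T^3$ for $a\in J$.

Conditions (A1)–(A4) do not restrict the dependence between successive inter-request times. Examples 5.3 and 5.4 verify them for the usual scale families with Zipf popularity.

*Dependence in time.* The maximal correlation of two $\sigma$-fields is the supremum of the correlations between square integrable variables measurable with respect to each. For $u>0$, let $\rho(u)$ be the largest, over $i$, of the maximal correlations between the restrictions of $N_i$ to $(-\infty,0]$ and to $[u,\infty)$. The next condition is used only for bounds that are uniform in time.

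- **(M)** $\int_0^\infty\rho(u)\,du\le BT$.

Whenever these conditions are used, $c$ denotes a positive constant that may change from line to line, and $C$ is assumed to exceed a threshold $C_0$. The constants $c$ and $C_0$, and those implied by $O(\cdot)$, depend only on $\delta$, $\phi$ and $B$.

### 3.2 Main Results

The first two results hold for every finite system.

**Result 1 (Proposition 4.1).** *Under i.i.d. requests, the miss indicators of any two requests in a stationary LRU cache are nonnegatively correlated.*

**Result 2 (Proposition 4.2).** *Under Poisson requests, $I^{\rm TTL}(t)<1\le I^{\rm LRU}(t)$ for every $t>0$. Equality holds on the right if and only if all contents are equally popular.*

To correct the approximation, define

$$\theta=-\frac{K''(T)}{K'(T)},\qquad M^*(t)=M^{\rm TTL}(t)+\theta\int_0^t(Q(s)-C)\,ds. \tag{4}$$

The constant $\theta\ge0$ is the decrease in the TTL miss rate per unit of additional cache space. Thus $M^*$ charges the TTL cache at this marginal price for the space it uses beyond $C$, and credits it for the space it leaves unused. The mean of $M^*(t)$ is $\mu t$, and its variance is

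$$V(t)=\sum_i\operatorname{var}S_i(t),\qquad S_i(t)=M_i^{\rm TTL}(t)+\theta\int_0^t\mathbf 1\{A_i(s)\le T\}\,ds. \tag{5}$$

**Result 3 (Proposition 5.1).** *Under (A1)–(A4),*

$$\|M^{\rm LRU}(t)-M^*(t)\|_2\le c\,C^{1/4}(1+t/T).$$

*The exponent $1/4$ cannot be lowered.*

**Result 4 (Corollary 5.2).** *Under (A1)–(A4), the law of $M^{\rm LRU}(t)$ is within Wasserstein distance $cC^{1/4}(1+t/T)$ of the normal law with mean $\mu t$ and variance $V(t)$. If (M) also holds, then*

$$\sup_{t\ge T}\Big|I^{\rm LRU}(t)-\frac{V(t)}{\mu t}\Big|\le c\,C^{-1/4}.$$

For Poisson requests, the long-run index of dispersion is explicit.

**Result 5 (Proposition 6.1).** *Consider Poisson requests satisfying (A1) and (A2). Let $\xi=\lambda_iT$ for a content $i$ drawn with probability proportional to $\lambda_ie^{-\lambda_iT}$. Then $I^{\rm TTL}(\infty)=1-2\,\mathbb E[\xi e^{-\xi}]$, whereas*

$$I^{\rm LRU}(\infty)=1-2\operatorname{cov}\Big(\xi,\frac{1-e^{-\xi}}{\xi}\Big)+2\,\mathbb E\Big[(\xi-\mathbb E\xi)^2\,\frac{1-e^{-\xi}-\xi e^{-\xi}}{\xi^2}\Big]+O(C^{-1/4}).$$

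## 4 Positive Correlation of LRU Misses

Let $(r_k)_{k\in\mathbb Z}$ be i.i.d. requests with $\mathbb P[r_k=i]=p_i>0$. The *recency list* orders the contents from most to least recently requested. The *stack distance* $D_k$ is the position of $r_k$ in this list just before request $k$. Request $k$ misses in an LRU cache of size $C$ exactly when $D_k>C$.

The following inequality allows two different cache sizes. It is proved in Section 4.1.

**Proposition 4.1.** *For all $k\ge1$ and $1\le C,C'<n$,*

$$\mathbb P[D_0>C,\ D_k>C']\ \ge\ \mathbb P[D_0>C]\;\mathbb P[D_k>C']. \tag{6}$$

Since $D_k$ is also the search cost of the move-to-front rule, summing (6) over $C$ and $C'$ shows that these costs are nonnegatively correlated at every lag. The next consequence is proved in Section 4.2.

**Proposition 4.2.** *Under Poisson requests, for every $t>0$,*

$$I^{\rm TTL}(t)<1\le I^{\rm LRU}(t). \tag{7}$$

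*Equality holds on the right if and only if $\lambda_1=\dots=\lambda_n$. The left inequality remains true when content $i$ is given an arbitrary timer $T_i\in(0,\infty)$.*

In particular, no tuning of the timers reproduces the index of dispersion of LRU.

**Remark 1.** Proposition 4.1 does not extend to arbitrary increasing functions of several miss indicators. Take $n=2$ and $C=1$, let $\chi_k=\mathbf 1\{D_k>1\}$, and put $f=\chi_3\max(\chi_2,\chi_4)$. Given $r_1=i$, the variables $\chi_1$ and $f$ are independent, with means $1-p_i$ and $p_1p_2(1+p_i)$. Hence

$$\operatorname{cov}(\chi_1,f)=-p_1^2p_2^2(p_1-p_2)^2,$$

which is negative when $p_1\ne p_2$.

### 4.1 Proof of Proposition 4.1

We realize $(r_k)$ as the successive contents requested by independent Poisson processes with rates $\lambda_i=\Lambda p_i$, request $0$ being the last one before time $0$. The ages $A_i=A_i(0)$ are independent exponential variables with rates $\lambda_i$. Sorting them in increasing order gives the recency list $\Pi$ just after request $0$.

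For a set $U$ of $u$ contents, let $(\pi_1,\dots,\pi_u)$ be the order induced on $U$ by $\Pi$. Define the tail sums

$$m_l^U=\sum_{j>l}\lambda_{\pi_j},\qquad 0\le l\le u,$$

and write $m^U$ for the vector they form. The entries $m_0^U$ and $m_u^U=0$ are constants. By lack of memory, given $(\pi_1,\dots,\pi_u)$, the ordered ages in $U$ are distributed as

$$a_l=\sum_{j=0}^{l-1}\frac{E_j}{m_j^U},\qquad 1\le l\le u, \tag{8}$$

where the $E_j$ are independent exponential variables of mean one.

Below, "increasing" means nondecreasing in every coordinate. A random vector is *associated* if any two bounded increasing functions of it have nonnegative covariance. We use three facts from [7]:

- a single random variable is associated;
- two independent associated vectors together form an associated vector;
- an increasing map of an associated vector is associated.

The first lemma is proved by inserting an extreme element into a permutation. Johnson, Leader and Long [13] use this device for uniform and Mallows permutations, where the insertion position is independent of the order of the other elements. Here it is not, but it depends on that order monotonically.

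**Lemma 4.3.** *For every nonempty $U$, the vector $m^U$ is associated.*

*Proof.* We use induction on $u$, the case $u=1$ being trivial. Let $x$ be a content of largest rate in $U$. Put $w=\lambda_x$ and $m'=m^{U\setminus\{x\}}$, and let $L$ be the number of contents of $U$ that precede $x$.

Apply (8) to $U\setminus\{x\}$. Given the order of that set, the probability that $L\ge l$ is

$$P_l(m')=\prod_{j=0}^{l-1}\frac{m'_j}{m'_j+w},\qquad 1\le l\le u-1.$$

This is increasing in $m'$ and decreasing in $l$. Without changing the law of $(m',L)$, we may therefore take

$$\{L\ge l\}=\{\eta>1-P_l(m')\},$$

where $\eta$ is uniform on $(0,1)$ and independent of $m'$. Each indicator $\mathbf 1\{L\ge l\}$ is then increasing in $(m',\eta)$.

For $1\le l\le u-1$, we have $m_l^U=m'_l+w$ if $L\ge l$, and $m_l^U=m'_{l-1}$ otherwise. Since $w$ is the largest rate, $m'_{l-1}\le m'_l+w$. Thus

$$m_l^U=\max\big\{m'_{l-1},\ (m'_l+w)\mathbf 1\{L\ge l\}\big\}.$$

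So $m^U$ is an increasing map of $(m',\eta)$, and this vector is associated by the induction hypothesis. ∎

The second lemma looks backward: it gives the probability that request $0$ was a miss, given part of the list that it left behind.

**Lemma 4.4.** *Let $u\ge2$. The conditional probability of $\{D_0>C\}$, given the order induced by $\Pi$ on $U$, is an increasing function $\Phi_U(m^U)$ of the tail sums.*

*Proof.* Let $b_1<\dots<b_n$ be all the ages in increasing order, and let $w$ be the rate of the youngest content. Request $0$ is for this content and occurs at time $-b_1$. It is a miss exactly when the preceding request for the same content occurred before $-b_{C+1}$. Hence

$$\mathbb P[D_0>C\mid A_1,\dots,A_n]=\exp\{-w(b_{C+1}-b_1)\}.$$

To condition on the order of $U$, represent the ages in $U$ by (8). The ages outside $U$ are independent of that order. Fix them and the $E_j$, and regard the right side above as a function of $(m^U_1,\dots,m^U_{u-1})\in(0,m_0^U]^{u-1}$.

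The age $a_1=E_0/m_0^U$ does not depend on these variables. Neither does $b_1$, nor the event $\{b_1=a_1\}$. On this event $w=m_0^U-m_1^U$, and otherwise $w$ is the rate of a fixed content outside $U$. In both cases $w$ is nonnegative and nonincreasing.

Every $a_l$ is nonincreasing in the tail sums, so $b_{C+1}-b_1$ is also nonnegative and nonincreasing. The exponential is therefore increasing. Averaging over the fixed variables proves the lemma. ∎

*Proof of Proposition 4.1.* The intermediate requests $\mathbf r=(r_1,\dots,r_{k-1})$ are independent of $(D_0,\Pi)$. In particular $\mathbb P[D_0>C\mid\mathbf r]$ is constant. It therefore suffices to show that the two events in (6) have nonnegative covariance given $\mathbf r$.

Suppose that $\mathbf r$ contains $h$ distinct contents, and let $U$ be the set of the other $n-h$. Just before request $k$, the list consists of those $h$ contents, in an order determined by $\mathbf r$, followed by $U$ in the order induced by $\Pi$.

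If $h\ge C'$, the event $\{D_k>C'\}$ depends only on $\mathbf r$ and $r_k$, and the conditional covariance is zero.

If $h<C'$, then $|U|\ge2$, and the probability of $\{D_k>C'\}$ given all requests before $k$ is $m^U_{C'-h}/\Lambda$. By Lemma 4.4, the conditional covariance equals

$$\Lambda^{-1}\operatorname{cov}\big(\Phi_U(m^U),\ m^U_{C'-h}\big).$$

This is nonnegative by Lemma 4.3. ∎

### 4.2 Proof of Proposition 4.2

Let $q=\mathbb P[D_0>C]$ and $g_k=\operatorname{cov}(\mathbf 1\{D_0>C\},\mathbf 1\{D_k>C\})$. The number $\nu_t$ of requests in $(0,t]$ is Poisson with mean $\Lambda t$ and is independent of $(r_k)$. Also $M^{\rm LRU}(t)=\sum_{k=1}^{\nu_t}\mathbf 1\{D_k>C\}$. Conditioning on $\nu_t$ gives

$$\begin{aligned}\operatorname{var}M^{\rm LRU}(t)&=q(1-q)\Lambda t+2\sum_{k\ge1}g_k\,\mathbb E(\nu_t-k)^++q^2\Lambda t\\&=\mathbb EM^{\rm LRU}(t)+2\sum_{k\ge1}g_k\,\mathbb E(\nu_t-k)^+.\end{aligned} \tag{9}$$

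By Proposition 4.1 every $g_k$ is nonnegative, so $I^{\rm LRU}(t)\ge1$. The ratio $\mathbb E(\nu_t-k)^+/(\Lambda t)$ is at most one and tends to one. Hence (9) also shows that $I^{\rm LRU}(\infty)$ exists and equals $1+2\sum_kg_k/q$.

If all rates are equal, the $D_k$ are i.i.d. uniform, and every $g_k$ vanishes.

Suppose now that the rates are not all equal. Let $H^-$ and $H^+$ be the total popularity of the contents outside the cache just before and just after request $0$. They have the same mean, and they coincide when request $0$ is a hit. Therefore

$$\mathbb P[D_0>C,D_1>C]=\mathbb E[H^+;D_0>C]=\mathbb E[H^-;D_0>C]=\mathbb E[(H^-)^2],$$

so $g_1=\operatorname{var}H^-$. Every set of $C$ contents is cached with positive probability, and these sets do not all have the same total popularity. Hence $g_1>0$ and $I^{\rm LRU}(t)>1$.

Finally, consider the TTL cache. The misses of content $i$ have intensity $\mu_i=\lambda_ie^{-\lambda_iT_i}$. Pairs of them at distance $s$ have density $0$ for $s<T_i$ and $\mu_i^2$ for $s>T_i$. Since the contents are independent,

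$$\operatorname{var}M^{\rm TTL}(t)=\mathbb EM^{\rm TTL}(t)-2\sum_i\mu_i^2\int_0^{\min(t,T_i)}(t-s)\,ds. \tag{10}$$

This proves the left inequality in (7). ∎

## 5 The Corrected TTL Approximation

We return to general stationary requests and write $R(t)=M^{\rm LRU}(t)-M^*(t)$. The following proposition is proved in Section 5.1, and its corollary in Section 5.2.

**Proposition 5.1.** *Under (A1)–(A4), for all $t>0$,*

$$\|R(t)\|_2\le c\,C^{1/4}(1+t/T). \tag{11}$$

*If (M) also holds, then*

$$\operatorname{var}R(t)\le c\,C^{1/2}(1+t/T). \tag{12}$$

Let $d_W$ be the Wasserstein distance, that is, the largest difference between the expectations of a 1-Lipschitz function under two laws.

**Corollary 5.2.** *Under (A1)–(A4), for all $t>0$:*

1. $d_W\big(M^{\rm LRU}(t),\mathcal N(\mu t,V(t))\big)\le cC^{1/4}(1+t/T)$;
2. $|\operatorname{var}M^{\rm LRU}(t)-V(t)|\le cC^{3/4}(1+t/T)^2$;
3. *if (M) holds and $t\ge T$, then* $|I^{\rm LRU}(t)-V(t)/(\mu t)|\le cC^{-1/4}$.

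**Example 5.3 (Scale families).** Let $G_i(a)=\Psi(\lambda_ia)$, where $\Psi$ has mean one and is twice differentiable on $(0,\infty)$. Suppose that for some constant $b$,

$$x^2\Psi'(x)+x^3|\Psi''(x)|\le b\min(1,x).$$

This covers exponential, gamma, Weibull, lognormal and phase-type distributions.

The function $\hat\Psi(x)=\int_0^x\bar\Psi$ is concave, so $\hat\Psi(1)\min(1,x)\le\hat\Psi(x)\le\min(1,x)$. With $x_i=\lambda_iT$, this gives $\sum_i\min(1,x_i)\le C/\hat\Psi(1)$. On $J$, both $T^2\lambda_iG_i'$ and $T^3\lambda_i|G_i''|$ are at most a constant times $\min(1,x_i)$. Hence (A3) and (A4) hold for every popularity distribution, with $B$ depending only on $\Psi$.

**Example 5.4 (Zipf popularity).** In Example 5.3, let $\lambda_i=i^{-\alpha}$ with $\alpha\ge0$, and let $C\le\beta n$ with $\beta<1$. We check (A1), following the argument of [12], and then (A2).

Fix $\kappa\in(1,1/\beta)$ and put $n_1=\lceil\kappa C\rceil$. Since $C\ge n_1\hat\Psi(x_{n_1})$, we have $x_{n_1}\le x_*$, where $\hat\Psi(x_*)=1/\kappa$. Choose $\delta$ so that $\hat\Psi((1+\delta)x_*)<1$. Then $\bar\Psi((1+\delta)x_*)>0$, and

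$$TK'((1+\delta)T)\ge\bar\Psi((1+\delta)x_*)\sum_{i>n_1}x_i.$$

From $C\le\sum_i\min(1,x_i)$ we get $\sum_{i>C/2}x_i\ge C/2$. The terms with $C/2<i\le n_1$ sum to at most a constant times those with $n_1<i\le C/\beta$. This proves (A1) for large $C$. Moreover $x_1\le x_*n_1^\alpha$, so

$$\Lambda T\le\max(1,x_1)\sum_i\min(1,x_i)=O(C^{\alpha+1}),$$

which is (A2).

**Example 5.5 (Mixing).** Poisson requests have $\rho=0$. Next, consider stationary renewal processes in the scale family of a fixed phase-type $\Psi$. Past and future are linked only through the phase, which is an irreducible finite Markov chain. Hence $\rho(u)$ decays exponentially in $u\min_i\lambda_i$, and (M) holds whenever $\min_i\lambda_iT$ is bounded away from zero.

In this case, the variance formula for renewal reward processes [18] gives

$$\lim_{t\to\infty}\frac{V(t)}t=\sum_i\lambda_i\int_0^\infty\Big(\mathbf 1\{x>T\}+\theta\min(x,T)-\big(\lambda_i\bar G_i(T)+\theta\hat G_i(T)\big)x\Big)^2dG_i(x).$$

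The uncorrected TTL approximation gives the same expression with $\theta=0$.

**Example 5.6 (Sharpness).** Take Poisson requests with a common rate $\lambda$ and $n=2C$. Then $\theta=\lambda$ and $\lambda T=\log2$, and all our assumptions hold.

Both caches hold an initial segment of the recency list. So $M^{\rm LRU}-M^{\rm TTL}$ jumps by the sign of $Q(s)-C$, at rate $\lambda|Q(s)-C|$. Consequently $R$ is a martingale, and

$$\mathbb ER(t)^2=\lambda t\,\mathbb E|Q(0)-C|.$$

Since $Q(0)$ is binomial with parameters $2C$ and $1/2$, this is of exact order $\sqrt C\,t/T$. The powers of $C$ in (11) and (12) are therefore optimal.

### 5.1 Proof of Proposition 5.1

Choose the unit of time so that $T=1$. Concavity of $K$ gives $K'(a)\le K(a)/a$ and $K(2)\le2C$. Together with (A1) and (A3), this yields

$$\phi C\le K'\le2C\ \text{ on }J,\qquad 0\le\theta\le B/\phi. \tag{13}$$

In particular, $n\ge K(1+\delta)\ge C+2$. We write $[a]$ for the point of $J$ nearest to $a$. The time argument is omitted in statements about one fixed time.

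We need four lemmas. The first part of the first one is essentially the concentration estimate of [12].

**Lemma 5.7.** *Let $|F|\le2$ and $k\in\{C-1,C\}$. Then*

$$\mathbb P[|\tau_k^F-1|>x]\le c\,e^{-Cx^2/c},\qquad0\le x\le\delta. \tag{14}$$

*Moreover, with $d^F=[\tau_C^F]-[\tau_{C-1}^F]$,*

$$\big\|[\tau_k^F]-1\big\|_4\le cC^{-1/2},\qquad\|d^F\|_2\le c\,\frac{\log C}{C}. \tag{15}$$

*Proof.* For $a\in J$, the number of $j\notin F$ with $A_j\le a$ is a sum of independent Bernoulli variables. Its mean lies in $[K(a)-2,K(a)]$, and its variance is at most $2C$. By (13), $|K(1\pm x)-C|\ge\phi Cx$.

The event in (14) therefore forces this number to deviate from its mean by at least $\phi Cx-2$, at $a=1+x$ or at $a=1-x$. Bernstein's inequality gives (14) when $\phi Cx\ge4$. Otherwise (14) is trivial for large $c$. Integrating (14) gives the first bound in (15).

For the second bound, let $h=3\log C/(\phi C)$ and lay a grid of mesh $h$ on $J$. It has at most $1/h$ full cells. If $d^F>2h$, one of these cells contains no age $A_j$ with $j\notin F$. By independence and (13), a given cell is empty with probability at most $e^{2-\phi Ch}=e^2C^{-3}$. Thus $\mathbb P[d^F>2h]\le cC^{-2}$. Since $d^F\le1$, the bound follows. ∎

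The second lemma is an $L^2$ version of Bahadur's representation of a sample quantile [2].

**Lemma 5.8.** $\ \|\mu([\tau]-1)+Q-C\|_2\le cC^{1/4}$.

*Proof.* The variable in question has $L^4$ norm at most $cC$. By (14) and the Cauchy–Schwarz inequality, the event $\{\tau\notin J\}$ contributes at most $c$ to its $L^2$ norm.

Let $\zeta(a)=\sum_j\mathbf 1\{A_j\le a\}-K(a)$, so that $\zeta(1)=Q-C$. The ages are almost surely distinct, so $K(\tau)+\zeta(\tau)=C$. Hence

$$\mu(\tau-1)+Q-C=-\big(K(\tau)-C-\mu(\tau-1)\big)-\big(\zeta(\tau)-\zeta(1)\big).$$

On $\{\tau\in J\}$, condition (A3) bounds the first bracket in absolute value by $BC([\tau]-1)^2$. This has $L^2$ norm at most $c$ by (15).

For the second bracket, let $\omega(h)=\sup\{|\zeta(a)-\zeta(1)|:a\in J,\ |a-1|\le h\}$. We claim that

$$\|\omega(h)\|_4\le c\sqrt{Ch}\qquad\text{for }h\ge C^{-1/2}.$$

Consider $a\ge1$, the other side being identical. By symmetrization, the $L^4$ norm of the supremum is at most twice that of $\sup_a|\sum_j\varepsilon_j\mathbf 1\{1<A_j\le a\}|$, where the $\varepsilon_j$ are independent random signs. Given the ages, this is the maximal displacement of a simple random walk. Its number of steps $L$ is the number of ages in $(1,1+h]\cap J$. By Doob's inequality, the conditional fourth moment is at most $cL^2$. Finally, $L$ is a sum of independent Bernoulli variables with total mean at most $2Ch$, so $\mathbb EL^2\le c(Ch)^2$. This proves the claim.

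Now split according to the integer $j\ge1$ with $j-1<\sqrt C|\tau-1|\le j$. The Cauchy–Schwarz inequality and (14) give

$$\mathbb E\big[(\zeta(\tau)-\zeta(1))^2;\tau\in J\big]\le c\sum_{j\ge1}\|\omega(j/\sqrt C)\|_4^2\,e^{-(j-1)^2/c}\le c\sqrt C.\qquad∎$$

Let $\widetilde M(t)$ be defined like $M^{\rm LRU}(t)$ in (3), with $[\tau^i(s)]$ in place of $\tau^i(s)$. Put $X(t)=M^{\rm LRU}(t)-\widetilde M(t)$. The third lemma shows that this truncation is harmless, even though the number of requests may have infinite variance.

**Lemma 5.9.** *For $t\le1$, $\ \|X(t)\|_3\le c\,e^{-C/c}$.*

*Proof.* The process $\tau^i$ is independent of $N_i$. By (14) and (A2),

$$\mathbb E|X(t)|\le\sum_i\lambda_i\,\mathbb P[\tau^i\notin J]\le cC^Be^{-C\delta^2/c}.$$

Since $\mathbb E|X|^3\le(\mathbb E|X|)^{1/2}(\mathbb E|X|^5)^{1/2}$, it suffices to bound $\mathbb E|X(t)|^5$ by a polynomial in $C$.

Let $W$ be the number of distinct contents requested in $(0,1]$, and let $\sigma=\inf_{0<s\le1}\tau(s)$. Two LRU misses of the same content in $(0,1]$ are more than $\sigma$ apart. Two of its requests counted by $\widetilde M$ are more than $1/2$ apart. Hence

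$$|X(t)|\le W(2+1/\sigma).$$

The variable $W$ is a sum of independent Bernoulli variables with total mean $C$, so $\mathbb EW^{10}\le cC^{10}$.

If $\sigma<a\le1$, then at least $C\ge12$ distinct contents are requested in one of the intervals $[(j-2)a,ja]$, $1\le j\le\lceil1/a\rceil$. By independence of the contents, this has probability at most $(2/a)(2\Lambda a)^{12}$. It follows that $\mathbb E\sigma^{-10}\le c(1+\Lambda^{12})\le cC^{12B}$. The Cauchy–Schwarz inequality completes the proof. ∎

Next write $\widetilde M(t)-M^{\rm TTL}(t)=\sum_i\Delta_i$, where

$$\Delta_i=\int_{(0,t]}\big(\mathbf 1\{A_i(s)>[\tau^i(s)]\}-\mathbf 1\{A_i(s)>1\}\big)\,N_i(ds).$$

Let $\mathbb E_i$ denote expectation over $N_i$ with the other processes fixed, and put $Z_i=\Delta_i-\mathbb E_i\Delta_i$.

The fourth lemma is the main step. The $Z_i$ are dependent, but a covariance between two of them requires both contents to be requested within one list position of the eviction boundary.

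**Lemma 5.10.** *For $t\le1$, $\ \mathbb E(\sum_iZ_i)^2\le c\sqrt C$.*

*Proof.* Only requests of age greater than $1/2$ contribute to $\Delta_i$, and there are at most two of them in $(0,1]$. By (1) and (A3),

$$\mathbb E_i\Delta_i^2\le2\lambda_i\ell_i\int_0^t\big|[\tau^i(s)]-1\big|\,ds.$$

By (15) and (A3), it follows that $\sum_i\mathbb EZ_i^2\le c\sqrt C$.

Now fix $i\ne j$ and let $F=\{i,j\}$. Define $Z_i'$ and $Z_j'$ like $Z_i$ and $Z_j$, with $\tau_C^F$ in place of $\tau^i$ and $\tau^j$.

The variable $Z_i'$ does not depend on $N_j$, and $\mathbb E_jZ_j=0$, so $\mathbb E[Z_i'Z_j]=0$. Likewise, $Z_j'$ does not depend on $N_i$, and $\mathbb E_i(Z_i-Z_i')=0$, so $\mathbb E[(Z_i-Z_i')Z_j']=0$. Therefore

$$\mathbb E[Z_iZ_j]=\mathbb E\big[(Z_i-Z_i')(Z_j-Z_j')\big]. \tag{16}$$

Order statistics interlace, so both $\tau^i$ and $\tau^j$ lie in $[\tau_{C-1}^F,\tau_C^F]$. Hence $|Z_i-Z_i'|\le U_i+\mathbb E_iU_i$, where

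$$U_i=\int_{(0,t]}\mathbf 1\big\{[\tau_{C-1}^F(s)]<A_i(s)\le[\tau_C^F(s)]\big\}\,N_i(ds).$$

By (1) and (A3), $\mathbb E_iU_i\le\lambda_i\ell_i\int_0^td^F(s)\,ds$. The same statements hold for $j$.

Given the processes outside $F$, the variable $U_i$ depends only on $N_i$, and $U_j$ only on $N_j$. From (16) and (15) we obtain

$$|\mathbb E[Z_iZ_j]|\le4\,\mathbb E\big[(\mathbb E_iU_i)(\mathbb E_jU_j)\big]\le c\,\lambda_i\ell_i\lambda_j\ell_j\,\frac{\log^2C}{C^2}.$$

By (A3), the sum over all $i\ne j$ is at most $c\log^2C$. ∎

*Proof of (11).* First let $t\le1$. By (1),

$$\sum_i\mathbb E_i\Delta_i=\int_0^t\sum_i\lambda_i\big(\bar G_i([\tau^i(s)])-\bar G_i(1)\big)\,ds.$$

We transform the integrand in three steps, measuring each error in $L^2$.

1. Replace each $\tau^i$ by $\tau$. Interlacing gives $|[\tau^i]-[\tau]|\le d^{\{i\}}$, so the error is at most $c\log C$ by (A3) and (15). The integrand becomes $K'([\tau])-K'(1)$.
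2. Replace this by $K''(1)([\tau]-1)=-\theta\mu([\tau]-1)$. The error is at most $c$ by (A4) and (15).
3. Replace this by $\theta(Q-C)$. The error is at most $cC^{1/4}$ by Lemma 5.8 and (13).

Since

$$R(t)=X(t)+\sum_iZ_i+\Big(\sum_i\mathbb E_i\Delta_i-\theta\int_0^t(Q(s)-C)\,ds\Big),$$

Lemmas 5.9 and 5.10 give $\|R(t)\|_2\le cC^{1/4}$. The process $R$ has stationary increments, so the triangle inequality gives (11) for all $t$. ∎

*Proof of (12).* We use the theorem of Csáki and Fischer; see [4, Section 5]. It states that if the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then the maximal correlation of $\bigvee_i\mathcal A_i$ and $\bigvee_i\mathcal B_i$ is the largest of those of the pairs $(\mathcal A_i,\mathcal B_i)$. Thus $\rho(u)$ bounds the correlation between functions of all the request processes on two half-lines at distance $u$. Since $\rho$ is nonincreasing, (M) gives

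$$\rho(u)\le B/u,\qquad\sum_{m\ge1}\rho(m/2)\le2B.$$

Let $f(u)=\mathbb P[\tau>u]$. This is the probability that fewer than $C$ distinct contents are requested in a given window of length $u$. Looking at the first and last thirds of a window of length $3u$ gives

$$f(3u)\le f(u)\big(f(u)+\rho(u)\big).$$

For $u\ge3^8B$ we have $\rho(u)\le3^{-8}$, and also $f(u)\le f(1+\delta)\le3^{-8}$ by (14). So $f(3u)\le3^{-7}f(u)$ for these $u$, and therefore $f(u)\le cu^{-7}$.

Let $R_m$ and $X_m$ be the increments of $R$ and $X$ over $(m-1,m]$, for $m\in\mathbb Z$. The variable $R_0$ depends only on the requests up to time $0$. For $m\ge5$, let $\mathcal E_m$ be the event that at least $C$ distinct contents are requested in $[m/2,m-1)$.

The variable $R_m-X_m$ depends only on the requests in $[m-\frac52,m]$. On $\mathcal E_m$, the contents of the LRU cache during $(m-1,m]$ are determined by the requests from time $m/2$ onward. Hence $R_m-X_m\mathbf 1_{\mathcal E_m^c}$ is a function of the requests in $[m/2,\infty)$. By Hölder's inequality and Lemma 5.9,

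$$\|X_m\mathbf 1_{\mathcal E_m^c}\|_2\le\|X_m\|_3\,f(m/2-1)^{1/6}\le cm^{-7/6}.$$

Together with (11), this gives

$$|\operatorname{cov}(R_0,R_m)|\le c\sqrt C\,\big(\rho(m/2)+m^{-7/6}\big).$$

For $0\le m<5$, the covariance is at most $c\sqrt C$ in absolute value by (11). Summing over $m$ proves (12) for integer $t$. A final fractional interval is handled by (11). ∎

### 5.2 Proof of Corollary 5.2

Again take $T=1$. The variables $S_i(t)$ in (5) are independent and lie between $0$ and $(1+\theta)(1+t)$.

We use the $L^1$ Berry–Esseen inequality [6, Chapter 4]. It states that a sum of independent centered variables $Y_i$ with total variance $v>0$ is within distance $c\sum_i\mathbb E|Y_i|^3/v$ of $\mathcal N(0,v)$ in $d_W$. It follows that

$$d_W\big(M^*(t),\mathcal N(\mu t,V(t))\big)\le c(1+t),$$

and this is trivial if $V(t)=0$. Part 1 now follows from (11).

For $t\le1$, the variable $S_i(t)$ is at most $c$ and vanishes unless content $i$ is requested in $[-1,1]$. Hence $V(t)\le cK(2)\le cC$. Stationarity of the increments then gives $V(t)\le cC(1+t)^2$ for all $t$. Part 2 follows from (11) and the inequality

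$$|\operatorname{var}M^{\rm LRU}(t)-V(t)|\le2\sqrt{V(t)\operatorname{var}R(t)}+\operatorname{var}R(t).$$

Now assume (M) and $t\ge1$. The increment of $M^*$ over $(m-1,m]$ depends only on the requests in $[m-2,m]$. Summing covariances as in the proof of (12) gives $V(t)\le cCt$. By (12), the last display is then at most $cC^{3/4}t$. Moreover, (11) and (13) give $\mathbb EM^{\rm LRU}(t)=\mu t\,(1+O(C^{-3/4}))$ with $\mu\ge\phi C$. Dividing proves part 3. ∎

## 6 Index of Dispersion under Poisson Requests

Under Poisson requests, a miss of the TTL cache is for content $i$ with probability $\lambda_ie^{-\lambda_iT}/\mu$. Let $\xi=\lambda_iT$ for a content $i$ drawn from this distribution. By (4), $\mathbb E\xi=\theta T$. The following formulas are proved in Section 6.1.

**Proposition 6.1.** *Under Poisson requests,*

$$I^{\rm TTL}(\infty)=1-2\,\mathbb E[\xi e^{-\xi}]. \tag{17}$$

*If (A1) and (A2) hold, then*

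$$I^{\rm LRU}(\infty)=1-2\operatorname{cov}\Big(\xi,\frac{1-e^{-\xi}}{\xi}\Big)+2\,\mathbb E\Big[(\xi-\mathbb E\xi)^2\,\frac{1-e^{-\xi}-\xi e^{-\xi}}{\xi^2}\Big]+O(C^{-1/4}). \tag{18}$$

The covariance in (18) is nonpositive, because $(1-e^{-x})/x$ is decreasing. The expectation is nonnegative. So the explicit part of (18) is at least one, in agreement with Proposition 4.2.

**Example 6.2 (Uniform popularity).** Let all rates be equal and $\beta=C/n$. The TTL approximation gives the miss rate exactly. However,

$$I^{\rm LRU}(\infty)=1,\qquad I^{\rm TTL}(\infty)=1+2(1-\beta)\log(1-\beta).$$

For $\beta=1/2$, the latter is $1-\log2\approx0.307$.

**Example 6.3 (Zipf popularity).** Let $\lambda_i=i^{-\alpha}$ with $\alpha>1$, and put $\gamma=1/\alpha$. Let $C\to\infty$ with $C=o(n)$. Then $T\ge C/\Lambda\to\infty$, and $T^\gamma=O(C)=o(n)$ by Example 5.4. Comparison with an integral gives

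$$T^{-\gamma}K(aT)\to\int_0^\infty(1-e^{-ay^{-\alpha}})\,dy=\Gamma(1-\gamma)\,a^\gamma.$$

Thus $K(aT)/C\to a^\gamma$. The first two derivatives in $a$ converge as well, because $K$ is concave and $K'$ is convex. In particular, $\theta T\to1-\gamma$. Substituting into (20) below, and into its version with $\theta=0$, gives

$$\begin{aligned}I^{\rm LRU}(\infty)&\to1+\frac{2(1-\gamma)}{\gamma(1+\gamma)}\Big(2-2^{\gamma-2}(8-7\gamma+\gamma^2)\Big),\\ I^{\rm TTL}(\infty)&\to1-(1-\gamma)2^{\gamma-1}.\end{aligned}$$

For $\alpha=2$, the limits are approximately $1.43$ and $0.65$.

**Example 6.4 (Unbounded discrepancy).** Fix $x>1$. Take two classes of contents with rates $1$ and $x$, whose sizes are asymptotically in the ratio $xe^{-x}:e^{-1}$. Let $C=\lfloor K(1)\rfloor$ and $n\to\infty$.

Then $T\to1$, conditions (A1) and (A2) hold with constants depending on $x$, and $\xi$ converges to the uniform law on $\{1,x\}$. Keeping only the contribution of $\xi=1$ to the last expectation in (18), we get

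$$\liminf_{n\to\infty}I^{\rm LRU}(\infty)\ge1+\tfrac14(1-2/e)(x-1)^2.$$

This is unbounded in $x$, while $I^{\rm TTL}(\infty)$ always lies in $[1-2/e,1)$.

### 6.1 Proof of Proposition 6.1

Formula (17) follows from (10). For (18), take $T=1$. Conditions (A3), (A4) and (M) hold by Examples 5.3 and 5.5. By Corollary 5.2, it suffices to compute the limit of $V(t)/(\mu t)$.

We have

$$S_i(t)-\theta t=\int_{(0,t]}\mathbf 1\{A_i(s)>1\}\,\big(N_i(ds)-\theta\,ds\big).$$

The signed random measure on the right has mean density $(\lambda_i-\theta)e^{-\lambda_i}$. Its parts at distance greater than one are independent.

Consider two times at distance $s\in(0,1)$. A request at the earlier time makes the indicator at the later time vanish. So only the term $-\theta\,ds$ contributes at the earlier time, and the second moment density is $-\theta(\lambda_i-\theta)e^{-\lambda_i(1+s)}$. The covariance density is therefore

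$$v_i(s)=-\theta(\lambda_i-\theta)e^{-\lambda_i(1+s)}-(\lambda_i-\theta)^2e^{-2\lambda_i},\qquad0<s<1. \tag{19}$$

The atoms contribute $\lambda_ie^{-\lambda_i}t$ to the variance. Hence $V(t)=\mu t+2\sum_i\int_0^1(t-s)v_i(s)\,ds$ for $t\ge1$. Using $K(a)=\sum_i(1-e^{-\lambda_ia})$, we obtain

$$\begin{aligned}\lim_{t\to\infty}\frac{V(t)}{\mu t}&=1+\frac2\mu\sum_i\int_0^1v_i(s)\,ds\\&=1+\frac2\mu\int_0^1\Big(\theta^2\big(K(2)-K(1+s)\big)-\theta K'(1+s)+2\theta K'(2)+K''(2)\Big)ds.\end{aligned} \tag{20}$$

Finally, write the leading factor $-\theta$ in (19) as $(\lambda_i-\theta)-\lambda_i$ and integrate:

$$\int_0^1v_i(s)\,ds=\lambda_ie^{-\lambda_i}\Big(-(\lambda_i-\theta)\frac{1-e^{-\lambda_i}}{\lambda_i}+(\lambda_i-\theta)^2\,\frac{1-e^{-\lambda_i}-\lambda_ie^{-\lambda_i}}{\lambda_i^2}\Big).$$

Summing over $i$, dividing by $\mu$ and using $\theta=\mathbb E\xi$ gives (18). ∎

## 7 Conclusions

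The TTL approximation can predict the miss rate of an LRU cache exactly and still misjudge the variance of its misses. Under Poisson requests it always predicts a stream smoother than Poisson, and LRU never produces one. For independent stationary requests satisfying (A1)–(A4), the approximation is repaired by charging the TTL cache for its excess occupancy at the marginal value of cache space. The contents remain independent after this correction, so the variance can still be computed one content at a time.

Two questions remain open. The exact inequality was proved only for i.i.d. and Poisson requests, and we do not know which other request processes make LRU misses overdispersed. The corrected approximation describes Gaussian fluctuations, and large deviations of the miss count would presumably require a nonlinear correction.
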